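\documentclass[a4paper]{article}
\usepackage{times,cite}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\T{\mathcal{T}}
\def\EE{\mathcal{E}}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{How not to increase the degree of the control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when sign constraints on the coefficients of a discrete control survive
the passage to weak limits in $L^2$. For stable bases with shrinking supports of
bounded overlap, we prove an explicit \emph{necessary and sufficient condition}.
For equispaced Lagrange elements on simplices, we determine the admissible degrees
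in every dimension. Our main result concerns Lagrange elements whose \emph{degree
tends to infinity}, on arbitrary conforming simplicial meshes, with nodes obtained
from the equispaced ones by a smooth, non-degenerate deformation. We again find a
necessary and sufficient condition and, for objectives with an $L^2$ control cost,
the problem that is actually solved in the limit. Equispaced nodes always violate
this condition, and a deformation satisfying it exists if and only if the
dimension is at most eight.
\end{abstract}

\section{Introduction}

This note deals with finite element approximations of the problem
\begin{equation}\label{P}
 \min_{u\in U} J(u) \quad\text{subject to } u\ge0,
\end{equation}
where $U:=L^2(\Omega)$ for a bounded open set $\Omega\subset\R^d$. We suppose that
\eqref{P} has a global solution $\bar u$. The simplest way to discretize the
constraint is to fix a basis and to require non-negative coefficients. If the basis
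functions change sign, it is not clear that the constraint is recovered in the limit.

D.~Wachsmuth and G.~Wachsmuth \cite[Theorem~3.1]{WW} proved that it is recovered if
the mesh size tends to zero and every basis function has a non-negative integral on
every cell. They showed the converse for Lagrange elements of fixed degree
\cite[Theorem~4.1]{WW}, and they checked the signs numerically for some degrees in
dimensions $d\le3$. We extend these results in three ways.

First, for local and stable bases we replace their condition by a weaker one, which
is necessary and sufficient (Theorem~\ref{thm:local}). Second, we determine for all
dimensions and degrees whether the equispaced Lagrange basis has non-negative
integrals (Theorem~\ref{thm:list}). Third, and mainly, we let the degree tend to
infinity and drop the requirement that the mesh is refined. For smoothly deformed
equispaced nodes, see \ref{A5} and \ref{A6}, we characterize the feasibility of weak
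limits by a pointwise condition on the deformation (Theorem~\ref{thm:main}). If it
fails and the objective contains an $L^2$ control cost, the constraint turns, on a
part or all of $\Omega$, into a penalty term whose weight is found by counting
lattice points in ellipsoids (Theorem~\ref{thm:limit}). Within this class of nodes,
the condition can be met precisely for $d\le8$ (Theorem~\ref{thm:eight}).

Let us comment on related work. The signs of the Newton--Cotes weights for $d=1$ go
back to Bernstein \cite{Bernstein}, and weights on simplices were tabulated by
Silvester \cite{Silvester}. Higher order controls with mass lumping are treated in
\cite{RW}. For obstacle problems, which are posed in Sobolev spaces, we refer to
\cite{KS} for increasing degree with Gauss--Lobatto nodes and to \cite{Kirby} for
constraints on Bernstein coefficients. For $d=1$, our condition says that the density
of the nodes is at least half of the arcsine density. Bloom, Lubinsky and Stahl
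\cite{BLS} found the same threshold for convergent interpolatory quadrature rules.
The mechanism behind our main theorem is that polynomials behave locally like
band-limited functions, so that aliasing on a lattice can occur. Huang \cite{Huang}
uses this mechanism to study the stability of sampling. The estimates that we need
are proved below.

\section{Discretization}

We write $\norm\cdot$ and $(\cdot,\cdot)$ for the norm and the inner product of
$L^2$, and $u^\pm:=\max(\pm u,0)$. As in \cite{WW}, we are given for each $n\in\N$
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*,series=ass]
\item\label{A1} a subspace $U_n\subset U$ with basis $\{\phi_n^1,\dots,\phi_n^{N_n}\}$
and a functional $J_n:U_n\to\R$.
\end{enumerate}
The discrete problem reads
\begin{equation}\label{Ph}
 \min J_n(u_n)\quad\text{subject to }
 u_n\in K_n:=\Bigl\{\sum\nolimits_i c_i\,\phi_n^i:\ c_i\ge0\Bigr\},
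\end{equation}
and we suppose that it has a global solution $\bar u_n$. The objectives are
consistent if
\begin{enumerate}[resume*=ass]
\item\label{A2} $J(u)\le\liminf J_n(u_n)$ along every subsequence on which
$u_n\in U_n$ converges weakly to $u$, and $\limsup J_n(v_n)\le J(\bar u)$ for some
sequence $v_n\in K_n$.
\end{enumerate}
Weak limits of subsequences are called weak accumulation points. We say that
$\{K_n\}$ is \emph{sign preserving} if all weak accumulation points of all sequences
$u_n\in K_n$ are non-negative. This is one half of Mosco convergence. The projection
$P_n$ of $U$ onto the closed convex cone $K_n$ satisfies
\begin{equation}\label{proj}
 (f,P_nf)=\norm{P_nf}^2,\qquad (f,u)\le(P_nf,u)\qquad\forall f\in U,\ u\in K_n.
\end{equation}

\begin{lemma}
The sequence $\{K_n\}$ is sign preserving if and only if, for all objectives
satisfying \ref{A2}, every weak accumulation point of $\{\bar u_n\}$ solves \eqref{P}.
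\end{lemma}
\begin{proof}
If $\{K_n\}$ is sign preserving, we argue as in \cite{WW}: an accumulation point
$\tilde u$ is feasible and $J(\tilde u)\le\limsup J_n(v_n)\le J(\bar u)$.
Otherwise, let $K_n\ni u_n\rightharpoonup u$ along a subsequence, with $f:=-u^-\ne0$.
Then $J=J_n=\norm{\cdot-f}^2$ satisfies \ref{A2} with $\bar u=v_n=0$, and
$\bar u_n=P_nf$. Since $(f,u_n)\to\norm f^2$, \eqref{proj} shows that
$(f,\bar u_n)=\norm{\bar u_n}^2$ stays away from zero along the subsequence. Hence the
bounded sequence $\{\bar u_n\}$ has an accumulation point with $(f,\tilde u)>0$, which
is not feasible.
\end{proof}

Whenever we speak of Lagrange elements, we use the following setting. The open
reference simplex $\hat T\subset\R^d$ has the barycentric coordinates
$\lambda_0=1-\sum_i\xi_i$ and $\lambda_i=\xi_i$, $i=1,\dots,d$. The set $\Omega$ is
polyhedral, and $\T_n$ is a conforming simplicial mesh with maximal diameter $h_n$
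and affine bijections $F_T:\hat T\to T$. Shape regularity is not needed. The space
$U_n$ consists of all, or of all continuous, functions that belong on each cell to
the space $\PP_{k_n}$ of polynomials of degree at most $k_n\ge1$. The reference nodes
$x_{k,\beta}$ lie in the closure of $\hat T$ and are indexed by $\beta\in\N_0^{d+1}$,
$|\beta|=k$. They are assumed to generate a Lagrange basis of $U_n$. Thus,
$u\in U_n$ belongs to $K_n$ if and only if $u\circ F_T\in\hat K_{k_n}$ for all
$T\in\T_n$, where
\[
 \hat K_k:=\{p\in\PP_k:\ p(x_{k,\beta})\ge0\ \ \forall\beta\}.
\]
The \emph{equispaced} nodes are the points with barycentric coordinates $\beta/k$,
which we simply denote by $\beta/k$.

\section{Convergence for local bases}

We first show that, for local and stable bases, the integrals over single cells are
irrelevant. Even the integrals over $\Omega$ may be negative, provided that they are
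small on average. We assume that there are $M>0$ and $\delta_n\to0$ such that
\begin{enumerate}[resume*=ass]
\item\label{A3} $\phi_n^i$ vanishes outside a measurable set $\omega_n^i\subset\Omega$
of diameter at most $\delta_n$, and $\sum_i\chi_{\omega_n^i}\le M$ a.e.,
\item\label{A4} $\sum_i c_i^2\,\norm{\phi_n^i}^2\le M\,\norm{\sum_i c_i\,\phi_n^i}^2$
whenever all $c_i\ge0$.
\end{enumerate}

\begin{theorem}\label{thm:local}
Let \ref{A3} and \ref{A4} hold. Then $\{K_n\}$ is sign preserving if and only if
\[
 \sigma_n^2:=\sum_{i=1}^{N_n}
 \frac{\bigl[(\int_\Omega\phi_n^i)^-\bigr]^2}{\norm{\phi_n^i}^2}\to0 .
\]
\end{theorem}
\begin{proof}
Let $\eta\ge0$ be Lipschitz continuous with constant $\ell$. Freezing $\eta$ at a
point of $\omega_n^i$ gives
\[
 (\eta,\phi_n^i)\ge-\norm\eta_\infty\Bigl(\int_\Omega\phi_n^i\Bigr)^-
 -\ell\,\delta_n\,|\omega_n^i|^{1/2}\norm{\phi_n^i}.
\]
We multiply by $c_i\ge0$ and sum over $i$. The Cauchy--Schwarz inequality, \ref{A3}
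and \ref{A4} yield
\[
 (\eta,u)\ge-\bigl(M^{1/2}\norm\eta_\infty\,\sigma_n
 +M\,|\Omega|^{1/2}\,\ell\,\delta_n\bigr)\norm u\qquad\forall u\in K_n.
\]
If $\sigma_n\to0$, every weak accumulation point $u$ satisfies $(\eta,u)\ge0$ for all
such $\eta$, and therefore $u\ge0$.

Conversely, let $\sigma_n\ge\sigma>0$ along a subsequence. The functions
\[
 w_n:=\sigma_n^{-1}\sum\nolimits_i\Bigl(\int_\Omega\phi_n^i\Bigr)^-
 \norm{\phi_n^i}^{-2}\phi_n^i\in K_n
\]
satisfy $\int_\Omega w_n=-\sigma_n$ and, by \ref{A3}, $\norm{w_n}^2\le M$. Hence they
have a weak accumulation point with negative integral.
\end{proof}

The sufficient condition of \cite{WW} does not require \ref{A3} and \ref{A4}, but it
forces $\sigma_n=0$. The difference is visible for isoparametric quadratic triangles.
The element map $\xi\mapsto\xi+4\varepsilon\xi_1\xi_2(1,1)$, $\varepsilon>0$, bends one
edge outwards, and the basis function of the opposite vertex gets the integral
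\[
 \int_{\hat T}\lambda_0(2\lambda_0-1)\bigl(1+4\varepsilon(1-\lambda_0)\bigr)
 =-\varepsilon/15 .
\]
So the condition of \cite{WW} is violated. Suppose, however, that $h_n\to0$ and that
the Jacobian determinants are of the form $c_T(1+O(h_n))$, uniformly in $T$.
Transformation to $\hat T$ then gives \ref{A3}, \ref{A4},
$(\int_\Omega\phi_n^i)^-\le Ch_n|\omega_n^i|$ and
$\norm{\phi_n^i}^2\ge c\,|\omega_n^i|$. Hence $\sigma_n=O(h_n)$, and weak limits are
feasible.

\section{Lagrange elements of fixed degree}

The reference basis for the equispaced nodes is
$\psi_\beta=\prod_{i=0}^d\binom{k\lambda_i}{\beta_i}$. We will show that the degrees
observed in \cite{WW} are the only admissible ones for $d\le3$, and that no higher
order element is admissible for $d\ge4$. We set
\begin{gather*}
 G_1:=\{1,\dots,7,9\},\qquad G_2:=\{1,2,3,5\},\qquad G_3:=\{1,3\},\\
 G_d:=\{1\}\quad\text{for } d\ge4.
\end{gather*}

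\begin{theorem}\label{thm:list}
Let $d,k\ge1$. Then $\int_{\hat T}\psi_\beta\ge0$ for all $|\beta|=k$ if and only if
$k\in G_d$. Equispaced Lagrange elements of fixed degree $k$ with $h_n\to0$ are sign
preserving precisely in this case.
\end{theorem}
\begin{proof}
The case $k=1$ is trivial. For $d=1$, the first claim is the classical theorem that
the closed Newton--Cotes rule with $k+1$ nodes has positive weights for $k\le7$ and
$k=9$, and a negative weight otherwise \cite{Bernstein,Krylov}. Let $d,k\ge2$.

\emph{Step 1.} Following Bernstein's idea, we compare $1/k$ with a Gauss node. Let
$r:=\lfloor k/2\rfloor$ and $\ell:=d-1+k-2r$. The Jacobi polynomial
\[
 Q(t):=\sum_{j=0}^r\frac{(-r)_j\,(r+\ell+2)_j}{j!\,(j+1)!}\,t^j,
\]
where $(\cdot)_j$ is the rising factorial, is orthogonal on $(0,1)$ to all polynomials
of lower degree with respect to the weight $t(1-t)^\ell$. Let $0<t_1<\dots<t_r<1$ be
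its zeros and $R(t):=Q(t)/(t-t_1)$. The polynomial
\[
 p(t):=t\,(t-1/k)\,(1-t)^{k-2r}R(t)^2
\]
has degree $k$ and is non-negative at $0,1/k,\dots,1$. Thus $p(\lambda_0)\in\hat K_k$.
By orthogonality,
\[
 (d-1)!\int_{\hat T}p(\lambda_0)=\int_0^1p(t)(1-t)^{d-1}\,dt
 =\Bigl(t_1-\frac1k\Bigr)\int_0^1R(t)^2\,t(1-t)^\ell\,dt .
\]
Consequently, some $\psi_\beta$ has a negative integral if $t_1<1/k$.

\emph{Step 2.} We estimate $t_1$ by the Euler--Rayleigh method, see \cite{IM}. With
$A:=r(r+\ell+2)$ and $c:=\ell+3$ we have
\[
 Q(t)=1-\frac A2\,t+\frac{A(A-c)}{12}\,t^2-\frac{A(A-c)(A-2c-2)}{144}\,t^3+\dots
\]
For $s_j:=\sum_i t_i^{-j}$, Newton's identities give
\[
 s_2=\frac{A(A+2c)}{12},\qquad s_3=\frac{A\,[(A+2c)(A+c-2)+6c]}{48}.
\]
Therefore,
\[
 \frac1{t_1}\ge\frac{s_3}{s_2}>\frac{A+c-2}4=\frac{(r+1)(k-r+d)}4 .
\]
The number $(r+1)(k-r+d)-4k$ equals $r^2+(d-7)r+d$ for even $k$ and $r^2+(d-6)r+d-3$
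for odd $k$. It is non-negative if $d\ge4$, if $d=3$ and $k\notin\{3,4,5\}$, and if
$d=2$ and $k\ge10$. In all these cases $t_1<1/k$. Since $Q(0)=1$, the same holds in
the following four cases:
\[
\begin{array}{c|l|l}
 (d,k)&Q(t)&Q(1/k)\\\hline
 (3,4)&1-6t+7t^2&-1/16\\
 (3,5)&1-7t+28t^2/3&-2/75\\
 (2,8)&1-14t+56t^2-84t^3+42t^4&-59/2048\\
 (2,9)&1-16t+72t^2-120t^3+66t^4&-95/2187
\end{array}
\]

\emph{Step 3.} Seven pairs remain. The mean value of the monomial $\lambda^\gamma$
over $\hat T$ is $d!\,\gamma!/(|\gamma|+d)!$. This gives the following mean values of
$\psi_\beta$, cf.\ \cite{Silvester}. The first four rows contain all $\beta$ up to
permutation.
\[
\renewcommand\arraystretch{1.25}
\begin{array}{c|l|l}
 (d,k)&\beta&\text{mean values}\\\hline
 (2,2)&200,\ 110&0,\ \frac13\\
 (2,3)&300,\ 210,\ 111&\frac1{30},\ \frac3{40},\ \frac9{20}\\
 (2,5)&500,\ 410,\ 320,\ 311,\ 221&
 \frac{11}{1008},\ \frac{25}{1008},\ \frac{25}{1008},\ \frac{200}{1008},\ \frac{25}{1008}\\
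 (3,3)&3000,\ 2100,\ 1110&\frac1{40},\ 0,\ \frac9{40}\\\hline
 (2,4)&220&-\frac1{45}\\
 (2,6)&222&-\frac9{140}\\
 (2,7)&421&-\frac{343}{12960}
\end{array}
\]
The first claim is proved.

\emph{Step 4.} Let $\omega_n^i$ be the union of the cells on which $\phi_n^i$ does not
vanish identically. Then \ref{A3} holds with $\delta_n=2h_n$, and \ref{A4} follows
from the equivalence of norms on $\PP_k$. If $k\in G_d$, then $\sigma_n=0$. Otherwise,
let $\psi_\beta$ have mean value $\mu<0$ and mean square $s$. The basis functions
arising from $\beta$ and its permutations satisfy
$\int_\Omega\phi_n^i=\mu|\omega_n^i|$ and $\norm{\phi_n^i}^2=s|\omega_n^i|$, and their
supports cover $\Omega$. Hence $\sigma_n^2\ge\mu^2|\Omega|/s$, and
Theorem~\ref{thm:local} finishes the proof.
\end{proof}

\section{Lagrange elements of increasing degree}

In this section the meshes are arbitrary. In particular, $\T_n$ may be independent of
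$n$. Instead of \ref{A3} and \ref{A4}, we assume:
\begin{enumerate}[resume*=ass]
\item\label{A5} $k_n\to\infty$, and $|x_{k,\beta}-\Phi^{-1}(\beta/k)|\le k^{-d-3}$ for
all $k$ and $\beta$, where $\Phi$ is a homeomorphism of the closed reference simplex
that restricts to a $C^\infty$-diffeomorphism of $\hat T$.
\end{enumerate}
The matrix $B(\xi):=\operatorname{diag}(\xi)-\xi\xi^\top$ is positive definite for
$\xi\in\hat T$. We define
\[
 q_m:=4\pi^2\,\nabla(m\cdot\Phi)^\top B\,\nabla(m\cdot\Phi)
 \quad\text{on }\hat T,\qquad m\in\Z^d,
\]
and we require that $\Phi$ is non-degenerate in the following sense:
\begin{enumerate}[resume*=ass]
\item\label{A6} the set $\{q_m=1\}$ has measure zero for every $m\in\Z^d$.
\end{enumerate}
The decisive quantity is the number of lattice points
\[
 \nu(\xi):=\#Z(\xi),\qquad Z(\xi):=\{m\in\Z^d:\ q_m(\xi)<1\}.
\]
On compact subsets of $\hat T$ we have $q_m\ge c\,|m|^2$ with $c>0$. Hence $Z(\xi)$ is
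finite, and $Z$ is locally constant on the open set
$O:=\{\xi\in\hat T: q_m(\xi)\ne1\ \forall m\}$, which has full measure. Moreover,
$0\in Z(\xi)=-Z(\xi)$. We put
\[
 e_m:=\exp(2\pi\mathrm i\,m\cdot\Phi),\qquad
 D_k(\xi):=\frac1{\nu(\xi)}\sum_{m\in Z(\xi)}e_{km}(\xi)\in[-1,1].
\]
Testing with functions supported in small balls in $O$, substituting $x=\Phi(\xi)$
and using the Riemann--Lebesgue lemma, we find
\begin{equation}\label{weakD}
 D_k\rightharpoonup1/\nu,\qquad D_k^2\rightharpoonup1/\nu\qquad\text{in }L^2(\hat T).
\end{equation}
We will also use the Markov inequality on the simplex \cite{Wilhelmsen} and the
Nikolskii inequality that follows from it,
\begin{equation}\label{inverse}
 \norm{\nabla p}_\infty\le Cj^2\norm p_\infty,\qquad
 \norm p_\infty\le Cj^d\norm p\qquad\forall p\in\PP_j,\ j\ge1.
\end{equation}

At the points $\Phi^{-1}(\beta/k)$, the wave $e_{km}$ cannot be distinguished from the
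constant $1$. The next lemma shows that $\PP_k$ resolves this wave where $q_m<1$, but
not where $q_m>1$. In it, functions are complex valued, and $\Pi_k$ is the
$L^2(\hat T)$-projection onto $\PP_k$.

\begin{lemma}\label{lem:wave}
Let $g\in C_c^\infty(\hat T)$ and $m\in\Z^d$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $q_m<1$ on $\operatorname{supp}g$, then
$\norm{ge_{km}-\Pi_{k-d-1}(ge_{km})}_\infty\to0$ as $k\to\infty$.
\item If $q_m>1$ on $\operatorname{supp}g$, then $\norm{\Pi_k(ge_{km})}\to0$ as
$k\to\infty$.
\item If $m\ne0$, then $\norm{\Pi_k(ge_{km})}\le C|m|^{-2d}$, with $C$ independent of
$k\ge1$ and $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the classical operator $L:=-\operatorname{div}(B\nabla\,\cdot\,)$, see
\cite{DX}. Since $B$ annihilates the normal vector on each facet, $L$ is symmetric on
functions that are smooth up to the boundary. It maps a monomial of degree $j$ to
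$j(j+d)$ times itself plus terms of lower degree. Hence $E_j:=\Pi_j-\Pi_{j-1}$, with
$\Pi_{-1}:=0$, satisfies $LE_j=E_jL=j(j+d)E_j$ on such functions.

With $\varphi:=2\pi\,m\cdot\Phi$, the product rule gives for $w\in C_c^\infty(\hat T)$
\begin{gather*}
 k^{-2}L(we_{km})=(q_mw+k^{-1}R_kw)\,e_{km},\\
 R_kw:=\mathrm i\,wL\varphi-2\mathrm i\,\nabla\varphi^\top B\nabla w+k^{-1}Lw.
\end{gather*}
Let $z:=j(j+d)/k^2$. In case (i) we consider $j\ge k-d$, so that $z\ge1-d/k$. In case
(ii) we consider $j\le k$, so that $z\le1+d/k$. In both cases there is $\delta>0$ such
that $|z-q_m|\ge\delta(1+z)$ on $\operatorname{supp}g$ for all large $k$ and all these
$j$. We insert $w=g/(z-q_m)$ and apply $E_j$ to obtain
\[
 E_j(ge_{km})=k^{-1}E_j\Bigl(e_{km}\,R_k\frac g{z-q_m}\Bigr).
\]
Since $R_k$ does not enlarge supports, this identity can be iterated. On
$\operatorname{supp}g$, the function $(z-q_m)^{-1}$ and each of its derivatives are
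bounded by $C/(1+z)$, and the coefficients of $R_k$ and each of their derivatives are
bounded uniformly in $k$. After $s$ steps we arrive at
\[
 \norm{E_j(ge_{km})}\le C_s\bigl(k(1+z)\bigr)^{-s}\le C_s\max(j,k)^{-s}.
\]
Summation over $j\le k$ with $s=2$ proves (ii). In case (i), we take $s=d+2$ and get
$\sum_{j\ge k-d}\norm{E_j(ge_{km})}_\infty\to0$ from \eqref{inverse}. As the
polynomials are dense in $L^2(\hat T)$, this proves (i).

For $p\in\PP_k$ we set $v:=(gp/|\det\Phi'|)\circ\Phi^{-1}\in C_c^\infty(\hat T)$. Then
\begin{equation}\label{fourier}
 \int_{\hat T}g\,p\,e_{km}=\int_{\R^d}v(x)\exp(2\pi\mathrm i\,km\cdot x)\,dx .
\end{equation}
After $2d$ integrations by parts, this is bounded in modulus by
$C(k|m|)^{-2d}\norm p_{H^{2d}(\omega)}$, where $\omega\Subset\hat T$ is a neighborhood
of $\operatorname{supp}g$. Since $L$ is elliptic in $\hat T$, interior regularity
yields $\norm p_{H^{2d}(\omega)}\le C\sum_{s=0}^d\norm{L^sp}\le Ck^{2d}\norm p$. This
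proves (iii).
\end{proof}

Next, we translate this into properties of the cone $\hat K_k$. We denote by
$\hat K_k^0$ the set of all $p\in\hat K_k$ that vanish on $\partial\hat T$.

\begin{lemma}\label{lem:cone}
Let \ref{A5} and \ref{A6} hold, and let $\eta\in L^2(\hat T)$ be non-negative. Then
\begin{gather*}
 \dist(\eta,\hat K_k^0),\qquad \dist\bigl(\eta(D_k-1),\hat K_k^0\bigr),\\
 \sup\{-(\eta D_k,p):\ p\in\hat K_k,\ \norm p\le1\}
\end{gather*}
tend to zero as $k\to\infty$, where the distances are taken in $L^2(\hat T)$. The
convergence is uniform on relatively compact sets of such $\eta$.
\end{lemma}
\begin{proof}
The three quantities are Lipschitz continuous in $\eta$ with constant $2$. Hence it
suffices to prove convergence for a fixed non-negative $\eta\in C_c^\infty(O)$. Let
$b:=\lambda_0\cdots\lambda_d$. For every polynomial $r$ we have $br^2\in\hat K_k^0$ if
$k$ is large. Approximating $(\eta/b)^{1/2}$ uniformly by $r$ gives the first claim.

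Let $g:=\eta/\nu$ and $g_m:=g\,\chi_{\{q_m<1\}}$. These functions belong to
$C_c^\infty(O)$, and only finitely many $g_m$ are non-zero. We have $q_m<1$ on
$\operatorname{supp}g_m$ and $q_m>1$ on $\operatorname{supp}(g-g_m)$, as well as
\[
 \eta D_k=\sum\nolimits_m g_me_{km},\qquad
 w_k:=\frac{\eta(D_k-1)}b=\sum\nolimits_m\frac{g_m}b\,(e_{km}-1).
\]
Lemma~\ref{lem:wave}(i), applied with the frequencies $m$ and $0$, shows that the real
polynomials $r_k:=\Pi_{k-d-1}w_k$ satisfy $\norm{r_k-w_k}_\infty\to0$. The function
$w_k$ vanishes at all points $\Phi^{-1}(\beta/k)$, and its Lipschitz constant is
$O(k)$. By \ref{A5}, $\rho_k:=\max_\beta|r_k(x_{k,\beta})|\to0$. Now
$b\,(r_k+\rho_k)\in\hat K_k^0$, and the distance of this polynomial to
$bw_k=\eta(D_k-1)$ tends to zero. This is the second claim.

Finally, let $p\in\hat K_k$ with $\norm p\le1$. From \ref{A5} and \eqref{inverse} we
get $p(\Phi^{-1}(\beta/k))\ge-C/k$. With $v$ as in \eqref{fourier}, the Poisson
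summation formula and $g\ge0$ give
\[
 \sum_{m\in\Z^d}\int_{\hat T}g\,p\,e_{km}
 =k^{-d}\sum_{\gamma\in\Z^d}v(\gamma/k)\ge-\frac Ck ,
\]
since the last sum has at most $k^d$ non-zero terms. Therefore,
\[
 -(\eta D_k,p)\le\frac Ck+\sum_{m\in\Z^d}\norm{\Pi_k\bigl((g-g_m)e_{km}\bigr)}.
\]
Each term of the series tends to zero by Lemma~\ref{lem:wave}(ii). For all but
finitely many $m$ we have $g_m=0$, and Lemma~\ref{lem:wave}(iii) provides a summable
majorant. Thus the right-hand side tends to zero.
\end{proof}

We can now describe the projection onto $K_n$ asymptotically. We define functions
$W_n$ and $a_n$ on $\Omega$ and a number $\bar a$ by
\[
 W_n\circ F_T:=1-D_{k_n},\qquad a_n\circ F_T:=1-\frac1\nu\quad(T\in\T_n),\qquad
 \bar a:=\frac1{|\hat T|}\int_{\hat T}\Bigl(1-\frac1\nu\Bigr).
\]

\begin{theorem}\label{thm:main}
Consider continuous or discontinuous Lagrange elements satisfying \ref{A5} and
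\ref{A6} on any sequence of conforming simplicial meshes. Then, for every $f\in U$,
\begin{equation}\label{asym}
 P_nf-(f^+-W_nf^-)\to0,\qquad P_nf-(f^+-a_nf^-)\rightharpoonup0\qquad\text{in }U.
\end{equation}
Moreover, $\{K_n\}$ is sign preserving if and only if
\begin{equation}\label{cond}
 q_m\ge1\quad\text{on }\hat T\qquad\forall m\in\Z^d\setminus\{0\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\eta\ge0$ be Lipschitz continuous on $\R^d$. Since $\Omega$ is bounded, the
functions $\eta\circ F_T$, $T\in\T_n$, $n\in\N$, are uniformly bounded and uniformly
Lipschitz continuous. So they form a relatively compact subset of $L^2(\hat T)$, and
Lemma~\ref{lem:cone} applies uniformly on all cells. Transformed elements of
$\hat K_{k_n}^0$, chosen independently on each cell, fit together to a continuous
function in $K_n$. Summing over the cells with the weights $|T|/|\hat T|$, we obtain
\begin{equation}\label{global}
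\begin{gathered}
 \dist(\eta,K_n)\to0,\qquad\dist(-\eta W_n,K_n)\to0,\\
 \sup\bigl\{-(\eta(1-W_n),u):\ u\in K_n,\ \norm u\le1\bigr\}\to0,
\end{gathered}
\end{equation}
where the Cauchy--Schwarz inequality was used for the last limit. Because of
$0\le W_n\le2$, \eqref{global} extends to all non-negative $\eta\in U$. Weak
convergence is uniform on compact sets of test functions. Hence the same summation,
\eqref{weakD} and density in $L^1(\Omega)$ show
\begin{equation}\label{weakW}
 W_n-a_n\overset*\rightharpoonup0,\qquad W_n^2-a_n\overset*\rightharpoonup0
 \qquad\text{in }L^\infty(\Omega).
\end{equation}

Let $u_n:=P_nf$ and $v_n:=f^+-W_nf^-$, so that $f-v_n=-(1-W_n)f^-$. By \eqref{global},
we have $\dist(v_n,K_n)\to0$ and $\limsup\,(f-v_n,u_n)\le0$. By \eqref{weakW},
\[
 (f-v_n,v_n)=\int_\Omega(f^-)^2(W_n-W_n^2)\to0 .
\]
Furthermore, $\norm{f-u_n}\le\norm f$ and $(f-u_n,w-u_n)\le0$ for all $w\in K_n$.
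Altogether,
\begin{align*}
 \norm{u_n-v_n}^2&=(f-v_n,u_n-v_n)+(f-u_n,v_n-u_n)\\
 &\le(f-v_n,u_n)-(f-v_n,v_n)+\norm f\dist(v_n,K_n),
\end{align*}
and the first part of \eqref{asym} follows. The second part is a consequence of
\eqref{weakW}.

If \eqref{cond} holds, then $\nu=1$ and $W_n=0$. For $\eta\ge0$ and $w\in K_n$,
\eqref{proj} gives $-(\eta,w)\le\norm{P_n(-\eta)}\norm w$, and $P_n(-\eta)\to0$. Hence
all weak accumulation points are non-negative. If \eqref{cond} fails, then $\nu>1$ on
a non-empty open set, and $\int_\Omega P_n(-1)\to-\bar a\,|\Omega|<0$. So the bounded
sequence $\{P_n(-1)\}$ has a non-feasible weak accumulation point.
\end{proof}

For $d=1$, condition \eqref{cond} reads $|\Phi'(\xi)|\ge1/(2\pi\sqrt{\xi(1-\xi)})$,
and the right-hand side is half of the arcsine density. The Chebyshev--Lobatto nodes,
for which $\Phi(\xi)=\frac2\pi\arcsin\sqrt\xi$ and $q_m=4m^2$, satisfy it.

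Theorem~\ref{thm:main} also tells us which problem is solved if \eqref{cond} fails. We
assume that $a_n\overset*\rightharpoonup a$ in $L^\infty(\Omega)$, which is always true
along a subsequence. For $h_n\to0$ it holds with $a=\bar a$, since $a_n$ has the mean
value $\bar a$ on each cell. If the mesh and the maps $F_T$ are fixed, then $a=a_n$.
With the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, we set
\[
 \EE(u):=\int_\Omega(u^+)^2+\frac{(u^-)^2}a .
\]

\begin{theorem}\label{thm:limit}
In the setting of Theorem~\ref{thm:main}, let $a_n\overset*\rightharpoonup a$. Let
$J=I+\alpha\norm\cdot^2$ and $J_n=I_n+\alpha\norm\cdot^2$, where $\alpha>0$, $I$ is
continuous on $U$, $I_n\ge0$, and $I_n(u_n)\to I(u)$ along every subsequence on which
$u_n\in U_n$ converges weakly to $u$. Then $\{\bar u_n\}$ is bounded, and each of its
weak accumulation points is a global solution of
\begin{equation}\label{Plim}
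 \min_{u\in U}\ I(u)+\alpha\,\EE(u).
\end{equation}
\end{theorem}
\begin{proof}
Boundedness follows from $\alpha\norm{\bar u_n}^2\le I_n(0)\to I(0)$. For $u\in U$ and
$\varepsilon>0$, let $f_\varepsilon:=u^+-u^-/(a+\varepsilon)$. By \eqref{asym} and
\eqref{proj},
\[
 P_nf_\varepsilon\rightharpoonup u_\varepsilon:=u^+-\frac{a\,u^-}{a+\varepsilon},\qquad
 \norm{P_nf_\varepsilon}^2\to
 \int_\Omega(u^+)^2+\frac{a\,(u^-)^2}{(a+\varepsilon)^2}\le\EE(u).
\]
If $\EE(u)<\infty$, then $u^-=0$ a.e.\ on $\{a=0\}$, so that $u_\varepsilon\to u$ as
$\varepsilon\searrow0$. From $J_n(\bar u_n)\le J_n(P_nf_\varepsilon)$ we infer
\begin{equation}\label{upper}
 \limsup J_n(\bar u_n)\le I(u)+\alpha\,\EE(u)\qquad\forall u\in U.
\end{equation}
Now let $K_n\ni u_n\rightharpoonup u$ along a subsequence. By \eqref{proj},
$\norm{u_n}^2\ge2(f_\varepsilon,u_n)-\norm{P_nf_\varepsilon}^2$. The limit of the
right-hand side is at least $\int_\Omega(u^+)^2+(u^-)^2/(a+\varepsilon)$. By monotone
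convergence, we have along this subsequence
\begin{equation}\label{lower}
 \liminf\norm{u_n}^2\ge\EE(u).
\end{equation}
The claim follows from \eqref{lower} with $u_n=\bar u_n$ and from \eqref{upper}.
\end{proof}

On a fixed mesh, with $\nu$ transferred to the cells, the objective in \eqref{Plim} is
\[
 J(u)+\alpha\int_\Omega\frac{(u^-)^2}{\nu-1}.
\]
The constraint is thus kept where $\nu=1$. Elsewhere, only a quadratic penalty with a
finite weight is left.

\section{Examples with feasible and non-feasible limits}

We start with the equispaced nodes, for which we can now treat mesh refinement,
increasing degree and any combination of both. We set
\[
 \theta:=\tfrac12\bigl(1-\sqrt{1-\pi^{-2}}\bigr)=0.0260\ldots
\]
The \emph{core} of a cell is the set of points whose barycentric coordinates are all
at least $\theta$.

\begin{theorem}\label{thm:equi}
Consider equispaced Lagrange elements with $h_n/k_n\to0$. Then $\{K_n\}$ is sign
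preserving if and only if $k_n\in G_d$ for all large $n$. If the mesh is fixed, the
weak accumulation points of sequences $u_n\in K_n$ are exactly those $u\in U$ that are
non-negative a.e.\ on the cores of all cells.
\end{theorem}
\begin{proof}
For $\Phi=\mathrm{id}$ and with $m_0:=0$, we have
\[
 q_m=4\pi^2\sum_{0\le i<j\le d}\lambda_i\lambda_j(m_i-m_j)^2 .
\]
This polynomial vanishes at the vertices, so \ref{A6} holds. Let $m\ne0$,
$\tau:=\min_i\lambda_i$ and $s:=\sum_{i:\,m_i=0}\lambda_i$. Then $\tau\le s\le1-\tau$
and
\[
 q_m\ge4\pi^2s(1-s)\ge4\pi^2\tau(1-\tau).
\]
Equality is attained for a unit vector $m$ or for $m=(1,\dots,1)$. Since $\tau\le1/2$,
we have $\nu=1$ if and only if $\tau\ge\theta$. In particular, \eqref{cond} fails.

If $k_n\in G_d$ for large $n$, then only finitely many degrees occur, $h_n\to0$, and
Theorem~\ref{thm:list} applies. Otherwise, there is a subsequence on which either
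$k_n=k\notin G_d$ is constant and $h_n\to0$, or $k_n\to\infty$. By
Theorems~\ref{thm:list} and~\ref{thm:main}, it is not sign preserving.

On a fixed mesh we have $k_n\to\infty$, $a=0$ on the cores and $a\ge1/2$ elsewhere. By
\eqref{lower}, weak accumulation points are non-negative on the cores. Conversely, if
$u$ has this property, then $f:=u^+-u^-/a$ belongs to $U$, and
$P_nf\rightharpoonup u$ by \eqref{asym}.
\end{proof}

The core takes up the fraction $\max(0,1-(d+1)\theta)^d$ of a cell. On a fixed mesh,
the constraint is therefore lost on about $5\%$, $15\%$ and $28\%$ of the domain for
$d=1,2,3$, and on all of it for $d\ge38$.

It remains to ask whether a deformation of the nodes can prevent this.

\begin{theorem}\label{thm:eight}
Lagrange nodes satisfying \ref{A5} and \ref{A6} for which $\{K_n\}$ is sign preserving
exist if and only if $d\le8$. This holds for continuous and for discontinuous
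elements, on any sequence of conforming simplicial meshes.
\end{theorem}
\begin{proof}
The substitution $y_i=\sqrt{\lambda_i}$, $i=0,\dots,d$, identifies $\hat T$ with the
open positive part $S_+$ of the unit sphere in $\R^{d+1}$. Let $\nabla_S$ be the
tangential gradient. For a smooth function $\varphi$ on $\hat T$, the chain rule gives
$|\nabla_S\varphi|^2=4\,\nabla\varphi^\top B\nabla\varphi$. Hence
\[
 q_m=\pi^2\,|\nabla_S(m\cdot\Phi)|^2 .
\]
We denote the barycentric coordinates of $\Phi$ by $\Phi_0,\dots,\Phi_d$.

\emph{Necessity.} By Theorem~\ref{thm:main}, \eqref{cond} holds. Using it for the unit
vectors and for $m=(1,\dots,1)$, we get $|\nabla_S\Phi_i|\ge1/\pi$ for all $i$. At the
point $y^*:=(d+1)^{-1/2}(1,\dots,1)$, one of the $\Phi_i$ is at most $1/(d+1)$. We
follow the curve of steepest descent of this $\Phi_i$ from $y^*$ with unit speed. It
exists for all times $t<(d+1)^{-1/2}$, because it cannot reach the boundary of $S_+$
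earlier. Along this curve, $0<\Phi_i\le1/(d+1)-t/\pi$. This implies $d+1\le\pi^2<10$.

\emph{Sufficiency.} Let $d\le8$ and
\[
 g(t):=t+\frac{t^2}{10},\qquad\Phi_i:=\frac{g(y_i)}\Gamma,\qquad
 \Gamma:=\sum_{j=0}^dg(y_j).
\]
Given barycentric coordinates $\mu$, there is exactly one $\Gamma>0$ with
$\sum_ig^{-1}(\Gamma\mu_i)^2=1$. Together with the implicit function theorem, this
shows that $\Phi$ is a homeomorphism of the closed simplex and a diffeomorphism of
$\hat T$. It preserves all faces and commutes with permutations of the vertices. We
choose
\[
 x_{k,\beta}:=(1-t_k)\,\Phi^{-1}(\beta/k)+t_k\,\beta/k .
\]
The Vandermonde determinant of these nodes is a polynomial in $t_k$ that does not
vanish at $t_k=1$. So they are unisolvent for some $t_k\in[0,k^{-d-3}/2]$, and they
satisfy the bound in \ref{A5}. Each face carries as many nodes as in the equispaced
case, and the corresponding point evaluations are linearly independent. Hence the
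nodes are also unisolvent on each face. By symmetry, they generate a Lagrange basis of
the continuous space, too.

We show that $q_m>1$ for $m\ne0$, which gives both \ref{A6} and \eqref{cond}. Let
$m_0:=0$, $v_i:=m_i-m\cdot\Phi$ and $w_i:=v_i\,g'(y_i)$ for $i=0,\dots,d$.
Differentiation yields
\[
 q_m=\pi^2\,\Gamma^{-2}\bigl(|w|^2-(w\cdot y)^2\bigr).
\]
Since $(m_0,\dots,m_d)$ is a non-constant integer vector,
\[
 |v|^2\ge\frac1{d+1}\sum_{i<j}(m_i-m_j)^2\ge\frac d{d+1}.
\]
With $\tau:=\min_iy_i$ we have $|w|\ge(1+\tau/5)|v|$. Subtracting
$\frac{21}{20}\sum_iv_i\,g(y_i)=0$ from $w\cdot y$, we find
\[
 |w\cdot y|=\Bigl|\sum_iv_iy_i\Bigl(\frac{19}{200}\,y_i-\frac1{20}\Bigr)\Bigr|
 \le\frac{|v|}{20}\le\frac{|w|}{20}.
\]
As $\Gamma=\sum_iy_i+1/10$ on the sphere, we conclude that
\[
 \sqrt{q_m}\ge\frac{\kappa_d\,(1+\tau/5)}{\sum_iy_i+1/10},\qquad
 \kappa_d:=\pi\sqrt{\frac{399\,d}{400\,(d+1)}} .
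\]
For $d=1,\dots,7$, direct evaluation gives $\kappa_d>\sqrt{d+1}+1/10$, the tightest
case being $\kappa_7>2.935$ and $\sqrt8<2.829$. Since $\sum_iy_i\le\sqrt{d+1}$, we get
$q_m>1$. For $d=8$ we have $\kappa_8>2.958$ and $\sum_iy_i\le\tau+\sqrt{8(1-\tau^2)}$.
By the Cauchy--Schwarz inequality,
\[
 \sum_iy_i-\frac{\kappa_8\tau}5\le0.4084\,\tau+\sqrt{8(1-\tau^2)}
 \le\sqrt{8+0.4084^2}<2.858<\kappa_8-\frac1{10}.
\]
Hence $q_m>1$ in this case as well.
\end{proof}

We emphasize that the bound $d\le8$ refers to nodes satisfying \ref{A5} and \ref{A6}.
We make no claim about other families of nodes.

Finally, the failure is not confined to artificial objectives. Whenever one of our
conditions is violated, the proofs provide bounded $w_n\in K_n$ with
$\int_\Omega w_n\le-c<0$ along a subsequence. This is the only property of the basis
needed in the proof of \cite[Theorem~4.1]{WW}. With the domain and the state
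discretization assumed there, the discrete solutions of the Neumann tracking problem
with desired state $-1$ therefore have a non-feasible weak accumulation point in all
these cases.

\end{document}
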